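# Query-Optimal Convex Optimization in $\widetilde O(d^{2.667})$ Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that minimizes a Lipschitz convex function on $\mathbb R^d$ to high accuracy with $\widetilde O(d)$ subgradient queries and $\widetilde O(d^{2.667})$ arithmetic operations. The query bound is optimal up to logarithmic factors. The best published methods with this query bound are cutting plane methods, and they use cubic work. The new bound carries over to linear optimization over a convex body given by a separation oracle and an inner ball, and to submodular function minimization.

The algorithm rarely computes the center of its cutting plane method. It queries random points whose distance from the true center is far more than a cutting plane method tolerates. We make this error exactly Gaussian, and we show that convexity lets the algorithm grow a Gaussian distribution inside a sublevel set that absorbs it. The linear algebra can then be done in batches by fast matrix multiplication. Any subcubic matrix multiplication algorithm gives subcubic total work.

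## 1 Introduction

In *Lipschitz convex optimization* we are given a subgradient oracle for a $1$-Lipschitz convex $f:\mathbb R^d\to\mathbb R$, and we seek a point whose value is within $\epsilon$ of the minimum of $f$ over the unit ball. We count two resources. The *query complexity* is the number of oracle calls, and the *work* is the number of arithmetic operations performed outside the oracle.

For $\epsilon\ge d^{-1/2}$ both are understood. Subgradient descent makes an optimal $O(\epsilon^{-2})$ queries and spends $O(d)$ work on each. For smaller $\epsilon$ the optimal query complexity is $\widetilde\Theta(d)$ [NY83, BGP17], and it is attained by cutting plane methods. Vaidya's method uses $\widetilde O(d^{\omega+1})$ work [Vai96], where $\omega$ is the matrix multiplication exponent. Lee, Sidford and Wong reduced this to $\widetilde O(d^3)$ [LSW15]. Jiang, Lee, Song and Wong removed the extra logarithmic factors [JLSW20], and Obozov and Gasnikov recently gave a deterministic method with $O(d^2)$ work per iteration [OG26].

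These methods share a bottleneck. The next query point depends on the product of the last subgradient with a dense $d\times d$ inverse. There are about $d$ such products and each must wait for the previous one, so they cannot be batched.

In the parallel setting, Jambulapati, Sidford and Tian [JST24], building on [DBW12, BJL+19, CJJ+23], combined Gaussian perturbations of the queries with fast matrix multiplication to process a chain of dependent rank-one updates at once. Their bounds are polynomial in $\epsilon^{-1}$. We ask whether these two tools can remove the cubic bottleneck at high accuracy without giving up optimal query complexity.

**Our results.** They can. The following is a special case of Theorem 2.

**Theorem 1.** *There is a randomized algorithm which, with high probability, solves Lipschitz convex optimization with $\widetilde O(d)$ subgradient queries and $\widetilde O(d^{2.667})$ work.*

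The algorithm never evaluates $f$, and it tolerates slightly inexact subgradients. With square matrix multiplication alone its work exponent is $2+\omega/3$. Section 6 gives the applications to separation oracles and submodular minimization.

| Method | Query complexity | Work |
|---|---|---|
| Subgradient descent [NY83] | $\epsilon^{-2}$ | $d\epsilon^{-2}$ |
| Ellipsoid method [NY83] | $d^2$ | $d^4$ |
| [Vai96] | $d$ | $d^{\omega+1}$ |
| [LSW15, JLSW20, OG26] | $d$ | $d^3$ |
| Theorem 1 | $d$ | $d^{2.667}$ |

*Table 1: Algorithms for Lipschitz convex optimization, omitting polylogarithmic factors in $d$ and $\epsilon^{-1}$.*

**Remark 1 (Scope).** Conjecture 1.7 of [JLSW20] states that cubic work is necessary for the *feasibility* problem, where one has only a separation oracle and no interior point. See [OG26] for proposed partial results. The cubic bounds in Table 1 come from reducing minimization to feasibility. Theorem 1 does not settle the conjecture, but it shows that if the conjecture holds, then minimization is polynomially easier than feasibility. Our algorithm is sequential. It also has more logarithmic factors than [JLSW20, OG26], so it does not improve on them when $\epsilon$ is exponentially small in $d$.

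**Paper organization.** Section 2 outlines the approach. Section 3 develops a cutting plane method that needs only random estimates of its own state. Section 4 shows how to supply it with cuts from Gaussian queries. Section 5 implements the random primitives in subquadratic amortized work. Section 6 proves Theorem 2 and its corollaries.

**General notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_{\mathbf A}^2=v^\top\mathbf Av$, and $\mathbb B_x(r)$ for the ball of radius $r$ around $x$. For a Lipschitz constant $L$ and radius $R$, let $\kappa=LR/\epsilon\ge2$ and $\Lambda=\log_2(d\kappa)$. The notation $\widetilde O$ hides powers of $\Lambda$. An event holds *with high probability* if it fails with probability at most $(d\kappa)^{-C}$, where $C$ can be made any constant by adjusting the algorithm's constants. The *history* at a given time includes all earlier queries, answers and subroutine outputs.

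**Computation model.** Real arithmetic operations, comparisons, square roots and standard Gaussian samples have unit cost. We do not analyze bit complexity. Let
$$b=\lceil d^{1/3}\rceil,$$
and let $\mathcal M\ge d^2$ bound the work of any matrix product in which two of the three dimensions are at most $d$ and the third is at most $b$. By [ADW+24, Table 1], $\omega(1,0.33,1)\le2.000092$ and $\omega(1,0.34,1)\le2.000520$. The rectangular exponent is convex and symmetric in its arguments [LR83], so $\mathcal M=O(d^{2.0003})$. Splitting into square blocks gives $\mathcal M\le d^{2+(\omega-2)/3+o(1)}$.

## 2 Technical overview

We solve the following slightly more general problem.

**Problem 1.** We are given $L,R,\epsilon>0$ and an oracle $g:\mathbb R^d\to\mathbb R^d$ for an $L$-Lipschitz convex $f$, satisfying
$$f(u)\ge f(y)+\langle g(y),u-y\rangle-\delta\qquad\text{for all }u,y.\tag{1}$$
The goal is to find $x\in\mathbb R^d$ with $f(x)\le\min_{\mathbb B_0(R)}f+\epsilon$.

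**Theorem 2.** *There is a constant $C$ such that, if $\delta\le\epsilon(d\kappa)^{-C}$, Problem 1 can be solved with high probability using $\widetilde O(d)$ queries and $\widetilde O(d^{2/3}\mathcal M)$ work.*

By rescaling we assume $L=R=1$. We fix a minimizer $x^\star$ of $f$ over the unit ball.

### 2.1 Framework: cutting planes and sketched centers

A cutting plane method maintains a center $z$ and a positive definite matrix $\mathbf M$. A cut with normal $g$ moves $z$ along $\mathbf M^{-1}g$. If $\mathbf Z$ has $k\ll d$ independent columns drawn from $\mathcal N(0,\mathbf M^{-1})$, then $\frac1k\mathbf Z\mathbf Z^\top g$ is an unbiased estimate of this direction that costs $O(dk)$ work. Estimates of this kind underlie the ensemble Kalman filter [Eve94, BLE98]. Sampled and sketched steps also drive fast interior point methods for explicit linear programs [CLS19, LSZ19].

The error of the estimate is small in each fixed direction, but its $\mathbf M$-norm is about $\sqrt{d/k}$ times the step length. The oracle sees the query and can return a subgradient aligned with the error, as the wall function of [BJL+19] does. Such a cut passes far from $z$ and is useless.

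### 2.2 Gaussian mass of sublevel sets

We keep an anchor $x$ and query at $(1-\tau)x+\tau u$, where $u$ is a Gaussian perturbation of $z$. Querying between an incumbent and a center is a known device [BN07, Lan15]. Here it serves to maintain an invariant: a small Gaussian around $x$ has most of its mass in a sublevel set of $f$.

Lemma 4 gives a dichotomy. Either the queries produce a cut near $z$, or the invariant holds at a new anchor, with a lower level and a Gaussian of the width just queried. We call the second outcome a *commit*. Only $\widetilde O(d^{1/3})$ commits in succession can occur before the optimality gap halves. Cuts may arrive between commits. By convexity, the invariant survives the restriction of the Gaussian to the subspace those cuts do not touch.

### 2.3 A slowly moving center

The sketch size depends on how far the center has moved since it was last computed exactly. We design a cutting plane method whose state is a least-squares problem, in which each update adds a row or halves a row. After $b$ updates, the part of the displacement that must be sketched has norm $O(\sqrt b)$ whenever the oracle is queried (Lemma 3). Sketches with $\widetilde O(b^2)$ columns therefore suffice.

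### 2.4 Batched maintenance of Gaussian samples

We update the exact inverse once every $b$ updates and at each commit. Directions touched during the current *stage* of $b^2$ updates are handled exactly, and the anchor is reset when a stage ends. There are $\widetilde O(d^{1/3})$ stages, so there are $\widetilde O(d^{2/3})$ commits and exact updates. Every other operation costs $\widetilde O(db^2)=\widetilde O(d^{5/3})$.

Drawing a new sketch for each query would be too expensive. However, on the untouched subspace, a sketch is observed along only $O(\Lambda)$ combinations of its columns. We discard those combinations and reuse the rest.

We need two standard facts.

**Fact 1.**
1. ([Bor75]) If a closed set has standard Gaussian measure at least $\frac12$, then the points within distance $3$ of it have measure at least $0.99$.
2. ([Ver18, Theorem 4.6.1]) If $\mathbf Z\in\mathbb R^{m\times k}$ is standard Gaussian and $k\ge m+t$, then $\|\frac1k\mathbf Z\mathbf Z^\top-\mathbf I\|=O(\sqrt{(m+t)/k})$ with probability at least $1-2e^{-t}$.

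## 3 A least-squares cutting plane method

The analysis in this section, which charges weakened constraints to added ones, follows the pattern of Atkinson and Vaidya's analytic center method [AV95]. Our potential is quadratic, so no recentering steps are needed.

### 3.1 States and updates

Fix $c=\frac1{100}$. A halfspace $H=\{x:\langle n,x\rangle\le\beta\}$ is *valid* if it contains $\mathbb B_{x^\star}(\epsilon)$.

A *state* is a list of $N$ *terms* $(H_i,\ell_i)$, initially empty. Here $H_i$ is a valid halfspace with normal $n_i$, and $\ell_i$ is an affine function whose gradient $a_i$ is a positive multiple of $n_i$. Define
$$Q(x)=\|x\|^2+\sum_i\ell_i(x)^2,\qquad \mathbf M=\mathbf I+\sum_ia_ia_i^\top,$$
$$z=\operatorname{argmin}Q,\qquad V=Q(z),\qquad r_i=\ell_i(z).$$
Thus $Q(x)=V+\|x-z\|_{\mathbf M}^2$. Write $\|n\|_*=\|n\|_{\mathbf M^{-1}}$, and note that $\|a_i\|_*\le1$. The state is *settled* if $z\in H_i$ for all $i$. We maintain the invariant
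$$\ell_i\le1\text{ on }H_i\quad\text{and}\quad r_i\ge\tfrac14\qquad\text{for all }i.\tag{2}$$

The method accesses $z$ and $\mathbf M$ only through the following primitive.

**Definition 1.** $\mathsf{Probe}$ returns a point $\tilde z$ and a seminorm $\nu$, together with the values $\langle n_i,\tilde z\rangle$ and $\nu(n_i)$ for all $i$. For each $n$ determined before the call, with high probability
$$|\langle n,\tilde z-z\rangle|\le c\|n\|_*\quad\text{and}\quad\|n\|_*\le\nu(n)\le2\|n\|_*.\tag{3}$$

We apply (3) to polynomially many vectors in total, each determined before the relevant probe. In this section we assume all these applications succeed.

A probe *selects* the set $I=\{i:\ell_i(\tilde z)\le\frac3{10}\}$. It *flags* a halfspace $H$ if $\beta-\langle n,\tilde z\rangle\le4c\,\nu(n)$. By (3),
$$\begin{aligned}H\text{ flagged}&\implies\beta-\langle n,z\rangle\le9c\|n\|_*,\\ H\text{ not flagged}&\implies\{u:\|u-z\|_{\mathbf M}\le3c\}\subseteq H.\end{aligned}\tag{4}$$

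There are two operations.

- $\mathsf{Add}(H)$ is allowed when $H$ is valid, a probe $(\tilde z,\nu)$ of the current state has flagged it, and some probe of the current state has selected $I=\emptyset$. It appends $(H,\ell)$, where
$$\ell(x)=1+\frac c{\nu(n)}\big(\langle n,x\rangle-\beta'\big),\qquad\beta'=\max\{\beta,\ \langle n,\tilde z\rangle+c\,\nu(n)\}.$$
- $\mathsf{Relax}(I)$ is allowed when a probe of the current state has selected $I\neq\emptyset$. It makes a new probe $\tilde z'$. For each $i\in I$ it *halves* the term, replacing $\ell_i$ by $\frac12\ell_i+\frac32\ell_i(\tilde z')$.

An $\mathsf{Add}$ counts as one *update*, and a $\mathsf{Relax}(I)$ counts as $|I|$ updates. Below, $Q',\mathbf M',z',V'$ refer to the state after an operation.

**Lemma 1.** *Both operations preserve (2). An $\mathsf{Add}$ has $1-19c^2\le V'-V\le1$ and $\|z'-z\|_{\mathbf M'}\le1$. A $\mathsf{Relax}(I)$ has $\frac16|I|\le V'-V\le|I|$ and $\|z'-z\|_{\mathbf M'}\le|I|$.*

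*Proof.* Consider an $\mathsf{Add}$, and let $a=\nabla\ell$. Since $\beta'\ge\beta$, we have $\ell\le1$ on $H$. By (3) and (4), $\frac c2\le\|a\|_*\le c$ and $0\le\beta'-\langle n,z\rangle\le9c\|n\|_*$. Hence $1-9c^2\le\ell(z)\le1$. Minimizing $Q+\ell^2$ gives
$$V'-V=\frac{\ell(z)^2}{1+\|a\|_*^2},\qquad z'-z=-\ell(z)\,\mathbf M'^{-1}a.$$
This proves the bounds on $V'$, and shows $\|z'-z\|_{\mathbf M'}\le c$. So each $\ell_i$, including the new one, changes by at most $c$ between $z$ and $z'$. A probe selected $I=\emptyset$, so the old residuals were at least $\frac3{10}-c$. Thus (2) holds.

Now consider a $\mathsf{Relax}$. Let $e=\tilde z'-z$, $\tilde r_i=\ell_i(\tilde z')$ and $\mathbf D=\frac34\sum_{i\in I}a_ia_i^\top$. For $i\in I$ we have $\frac14-c\le\tilde r_i\le\frac3{10}+2c\le\frac13$, so the new $\ell_i$ is at most $1$ on $H_i$. The identity $(\frac12\ell+\frac32\tilde r)^2=\ell^2-\frac34(\ell-\tilde r)^2+3\tilde r^2$ gives
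$$Q'(x)=Q(x)-\|x-\tilde z'\|_{\mathbf D}^2+3\sum_{i\in I}\tilde r_i^2.$$
Therefore $\mathbf M'=\mathbf M-\mathbf D$, $z'-z=-\mathbf M'^{-1}\mathbf De$, and
$$V'-V=3\sum_{i\in I}\tilde r_i^2-\|e\|_{\mathbf D}^2-\|z'-z\|_{\mathbf M'}^2.$$
By (3), $\|e\|_{\mathbf D}^2\le\frac34c^2|I|$. Since $\mathbf D\preceq3\mathbf M'$, we have $\|z'-z\|_{\mathbf M'}^2\le3\|e\|_{\mathbf D}^2$. The claimed bounds follow, using $3(\frac14-c)^2-3c^2\ge\frac16$.

It remains to check the residuals. Let $a_j'$ be any gradient in the new state. Then $\langle a_j',z'-z\rangle=-\langle n,e\rangle$ for $n=\mathbf D\mathbf M'^{-1}a_j'$. This $n$ is determined before the probe $\tilde z'$. Since $\mathbf D\preceq\mathbf M$ and $\mathbf D\preceq3\mathbf M'$,
$$\|n\|_*^2\le\|\mathbf M'^{-1}a_j'\|_{\mathbf D}^2\le3\|a_j'\|_{\mathbf M'^{-1}}^2\le3.$$
So each new $\ell_j$ changes by at most $2c$ between $z$ and $z'$. Its value at $z$ is at least $\frac3{10}-c$ if $j\notin I$, and at least $\frac12-\frac32c$ if $j\in I$. Thus (2) holds. ∎

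### 3.2 The number of updates

**Lemma 2.** *Any sequence of allowed operations makes $O(d\Lambda)$ updates. At all times $V\le N+1$ and $\|a_i\|\le(N+1)/\epsilon$ for all $i$.*

*Proof.* Optimality of $z$ says $z+\sum_ir_ia_i=0$. So the affine function $\langle z,x\rangle+\sum_ir_i\ell_i(x)$ is constant, and its value at $x=z$ is $V$. By validity and (2), $\ell_i(x^\star)\le1-\epsilon\|a_i\|$. Evaluating at $x^\star$ gives
$$V+\epsilon\sum_ir_i\|a_i\|\le\|z\|+\sum_ir_i\le\sqrt{(N+1)V}.$$
Hence $V\le N+1$ and $\epsilon r_i\|a_i\|\le\frac{N+1}4$. As $r_i\ge\frac14$, this proves the second claim.

If there have been $h$ halvings, Lemma 1 gives $(1-19c^2)N+\frac h6\le V\le N+1$. So $h\le\frac N2+6$, and at least $\frac N2-6$ terms have never been halved.

List those terms in the order they were added. When each was added it satisfied $\|a_i\|_*\ge\frac c2$, for a matrix $\mathbf M$ dominating $\mathbf I$ plus the outer products of its predecessors in the list. The matrix determinant lemma then gives
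$$\Big(\frac N2-6\Big)\log\Big(1+\frac{c^2}4\Big)\le\log\det\mathbf M\le d\log\Big(1+\frac{N(N+1)^2}{\epsilon^2}\Big).$$
Thus $N=O(d\Lambda)$, and so $N+h=O(d\Lambda)$. ∎

### 3.3 Movement of the center

**Lemma 3.** *Consider a state $(\mathbf M_0,z_0)$ and a later state with center $z$, at most $t$ updates apart. Let $D$ be the set of terms of the first state that were halved in between. Let $\mathbf M_{\rm rest}=\mathbf M_0-\sum_{i\in D}a_ia_i^\top$, with gradients taken from the first state. Then $\|z-z_0\|_{\mathbf M_{\rm rest}}\le t$. If the later state is settled, then $\|z-z_0\|_{\mathbf M_{\rm rest}}\le\sqrt{2t}$.*

*Proof.* Every intermediate matrix dominates $\mathbf M_{\rm rest}$, so the first bound follows from Lemma 1 and the triangle inequality.

For the second, let $Q_0,V_0,\ell_i,r_i$ refer to the first state, and let $V$ refer to the later one. The later quadratic is at least $Q_0-\sum_{i\in D}\ell_i^2$ everywhere. Expanding this function around $z_0$,
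$$V\ge V_0+\sum_{i\in D}\big(r_i^2-2r_i\ell_i(z)\big)+\|z-z_0\|_{\mathbf M_{\rm rest}}^2.$$
Since $z\in H_i$, we have $\ell_i(z)\le1$, so each summand is at least $r_i^2-2r_i\ge-1$. Finally, $|D|\le t$, and $V\le V_0+t$ by Lemma 1. ∎

## 4 Cuts from Gaussian queries

This section gives a procedure, called a *phase*, that reduces the optimality gap by a constant factor.

### 4.1 Stages and commits

We divide a phase into *stages*. A stage ends after the operation that brings its number of updates to at least $b^2$. At any time let
$$W=\{h:\langle n_i,h\rangle=0\text{ for every term }i\text{ added or halved in the current stage}\}.$$
The subspace $W$ shrinks during a stage. On $W$, the current $\mathbf M$ agrees with its value at the start of the stage. Let $\gamma_W$ be the standard Gaussian measure on $W$ for this inner product. Set
$$p=\Theta(\Lambda),\qquad s=\frac c{10\sqrt b},\qquad\eta=\frac12\sqrt{\frac bd}.$$

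**Definition 2.** $\mathsf{Sample}$ may be called in a settled state. It draws a hidden point $\hat z$, which satisfies $\|\hat z-z\|_{\mathbf M}\le c$ with high probability. It returns $u_i=\hat z+s\xi_i$ for $i\le p$, where the $\xi_i$ are independent samples from $\gamma_W$ conditionally on the history and $\hat z$. If no update has occurred since that call, $\mathsf{Center}$ returns $\hat z$.

Define step sizes by
$$\tau_0=\frac\epsilon{\sqrt d},\qquad\frac1{\tau_{j+1}}=\frac{1-\eta}{\tau_j}+1.$$
They lie in $(0,1)$ and satisfy
$$(1-\tau_{j+1})\tau_j=(1-\eta)\tau_{j+1}.\tag{5}$$
Moreover $1/\tau_j\le(1-\eta)^j/\tau_0+1/\eta$, so $\tau_j\ge\eta/2$ once $j\ge\eta^{-1}\log(1/\tau_0)$. We can therefore fix $J=O(d^{1/3}\Lambda)$ with $\sum_{j=1}^J\tau_j\ge7$.

For a parameter $\Delta\ge\epsilon$, a query at $y$ defines the halfspace
$$H(y)=\{x:\langle g(y),x-y\rangle\le-\Delta\}.$$
Call $y$ *good* if $f(y)\le f(x^\star)+3\Delta$. If $y$ is not good, then $H(y)$ is valid. Indeed, for $x\in\mathbb B_{x^\star}(\epsilon)$, (1) gives $\langle g(y),x-y\rangle\le\epsilon+\delta-3\Delta\le-\Delta$.

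> **Algorithm 1:** $\mathsf{Phase}(x_0,\Delta)$
>
> Start from the empty state. At the beginning of every stage, set $j\gets0$, so that the anchor returns to $x_0$. Repeat the following.
>
> 1. Call $\mathsf{Probe}$. If it selects $I\ne\emptyset$, call $\mathsf{Relax}(I)$ and start the next iteration.
> 2. If it flags a stored halfspace $H_i$, call $\mathsf{Add}(H_i)$ and start the next iteration.
> 3. Call $\mathsf{Sample}$. Query $g$ at $y_i=(1-\tau_{j+1})x_j+\tau_{j+1}u_i$ for $i\le p$, and record these points as candidates.
> 4. Call $\mathsf{Probe}$. If it flags some $H(y_i)$, add one such halfspace and start the next iteration.
> 5. *Commit:* set $x_{j+1}\gets(1-\tau_{j+1})x_j+\tau_{j+1}\mathsf{Center}()$ and $j\gets j+1$. If $j=J$, record $x_J$ as a candidate and stop.

By (4), the state is settled whenever Line 3 is reached. We analyze the algorithm only until it records a good candidate. Up to that time, all its operations are allowed in the sense of Section 3.

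### 4.2 Growing a Gaussian inside a sublevel set

Define levels $v_0=f(x_0)+\Delta$ and $v_{j+1}=v_j-\tau_{j+1}\Delta+\delta$. Within a stage, let $W_j$ be the subspace $W$ at the $j$th commit, with $W_0=\mathbb R^d$. Our invariant is
$$\Pr_{\xi\sim\gamma_{W_j}}\big[f(x_j+s\tau_j\xi)\le v_j\big]\ge\tfrac34.\tag{6}$$
It holds for $j=0$. By Markov's inequality, $\|\xi\|\le\|\xi\|_{\mathbf M}\le10\sqrt d$ with probability at least $0.99$, and in that case $\|s\tau_0\xi\|\le\epsilon\le\Delta$.

The next lemma is the step that uses the convex function, rather than only a source of valid halfspaces.

**Lemma 4.** *Suppose (6) holds for $j$ when Line 3 is reached. With high probability, either a good candidate is recorded, or Line 4 flags a halfspace, or (6) holds for $j+1$ after the commit.*

*Proof.* Write $\tau=\tau_{j+1}$. The set
$$\mathcal S=\{\xi\in W_j:f(x_j+s\tau_j\xi)\le v_j\}$$
is closed and convex. A sample from $\gamma_{W_j}$ can be written as $\xi+\xi'$, where $\xi\sim\gamma_W$ and $\xi'$ is an independent centered Gaussian. By (6), both $\xi+\xi'$ and $\xi-\xi'$ lie in $\mathcal S$ with probability at least $\frac12$. When they do, $\xi\in\mathcal S$. Hence $\gamma_W(\mathcal S\cap W)\ge\frac12$.

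Let $\mathcal G$ be the set of $\xi\in W$ that have $\|\xi\|_{\mathbf M}\le10\sqrt d$ and lie within $\mathbf M$-distance $3$ of $\mathcal S\cap W$. By Fact 1, $\gamma_W(\mathcal G)\ge0.98$.

Condition on a value of $\hat z$ with $\|\hat z-z\|_{\mathbf M}\le c$, and put $y(\xi)=(1-\tau)x_j+\tau(\hat z+s\xi)$. We claim that
$$\xi\in\mathcal G\ \text{ and }\ \{u:\|u-z\|_{\mathbf M}\le3c\}\subseteq H(y(\xi))\quad\implies\quad f(y(\xi))\le v_{j+1}.\tag{7}$$
To see this, choose $\xi^\circ\in\mathcal S\cap W$ with $\|\xi-\xi^\circ\|_{\mathbf M}\le3$. Let $y=y(\xi)$ and $y^\circ=x_j+s\tau_j\xi^\circ$, and define $u$ by $y=(1-\tau)y^\circ+\tau u$. By (5),
$$u=\hat z+s\eta\,\xi+s(1-\eta)(\xi-\xi^\circ).$$
So $\|u-z\|_{\mathbf M}\le c+10s\eta\sqrt d+3s\le3c$, and thus $u\in H(y)$. Since $y^\circ-y=-\frac\tau{1-\tau}(u-y)$, inequality (1) gives
$$v_j\ge f(y^\circ)\ge f(y)-\frac\tau{1-\tau}\langle g(y),u-y\rangle-\delta\ge f(y)+\tau\Delta-\delta.$$
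This proves (7).

A commit would make $y(\xi)=x_{j+1}+s\tau_{j+1}\xi$. Suppose (6) would then fail. The set of $\xi\in\mathcal G$ with $f(y(\xi))>v_{j+1}$ has measure at least $0.23$. It contains some $\xi_i$ except with probability $0.77^p$. By (7) and (4), $H(y_i)$ is then flagged. ∎

### 4.3 Putting it all together

Fix a sufficiently large $B=\Theta(\sqrt{d\Lambda})$.

**Proposition 1.** *Suppose $f(x_0)\le f(x^\star)+8\Delta$ and $\|x_0\|\le B$. With high probability, Algorithm 1 records a good candidate of norm at most $B$. Before doing so it makes $O(d\Lambda)$ updates, $\widetilde O(d^{2/3})$ commits, and $\widetilde O(d)$ queries and calls to $\mathsf{Probe}$ and $\mathsf{Sample}$.*

*Proof.* Until a good candidate is recorded, Lemma 2 bounds the number of updates by $O(d\Lambda)$. So there are $O(d^{1/3}\Lambda)$ stages, each with at most $J$ commits. Every iteration makes an update or a commit, and uses $O(1)$ calls and at most $p$ queries. This gives the stated counts. It also shows that if no query is good, the algorithm reaches $j=J$.

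In that case (6) holds for $J$, by Lemma 4 and a union bound. A convex set of Gaussian measure above $\frac12$ contains a pair $\pm\xi$, and hence contains the origin. Therefore
$$f(x_J)\le v_J\le f(x^\star)+9\Delta-7\Delta+J\delta\le f(x^\star)+3\Delta,$$
so $x_J$ is good.

Finally, $\|z\|^2\le V\le N+1$, and $\|\xi_i\|^2=O(d+\Lambda)$ with high probability. So all the points $\hat z$ and $u_i$ have norm at most $B$. Every candidate is a convex combination of these points and $x_0$. ∎

## 5 Batched maintenance of Gaussian samples

We now implement the three primitives.

**Proposition 2.** *$\mathsf{Probe}$, $\mathsf{Sample}$ and $\mathsf{Center}$ can be implemented so that the run described in Proposition 1 uses $\widetilde O(d^{2/3}\mathcal M)$ work.*

The analysis of each call uses Lemmas 2 and 3 only for operations that precede it. The guarantees of Sections 3 to 5 therefore hold together, by induction over the calls.

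### 5.1 Blocks and exact updates

We divide each stage into *blocks*. A block ends in any of four cases:

- an operation brings its number of updates to at least $b$;
- it has served $b$ calls to $\mathsf{Probe}$ or $\mathsf{Sample}$;
- the stage ends;
- $\mathsf{Center}$ is called.

By Proposition 1 there are $\widetilde O(d^{2/3})$ blocks. At the start of each block we hold:

- the center $z$ and the covariance matrix $\mathbf\Sigma_W$ of $\gamma_W$;
- a matrix $\mathbf F$ whose columns are an $\mathbf M$-orthonormal basis of the $\mathbf M$-orthogonal complement of $W$, so that $\mathbf M^{-1}=\mathbf\Sigma_W+\mathbf F\mathbf F^\top$;
- the vector $\mathbf\Sigma_Wn_i$ for each stored normal;
- a *pool* of $\widetilde O(d)$ vectors which, conditionally on the history, are independent samples from $\gamma_W$.

Each vector is stored in *expanded form*, meaning together with its inner products with all stored normals. Every array has both dimensions $\widetilde O(d)$. Initially $\mathbf\Sigma_W=\mathbf I$, the matrix $\mathbf F$ is empty, and the pool is standard Gaussian.

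**Lemma 5.** *With $\widetilde O((1+t/b)\mathcal M)$ work we can incorporate $t$ updates into these data, projecting each pool vector orthogonally onto the new $W$. With the same work we can start a new stage after a stage with $t$ updates.*

*Proof.* Process the updates in groups of at most $b$. Let the columns of $\mathbf N$ be the normals in one group, and let $W'=W\cap\ker\mathbf N^\top$. For $h\in W$ we have $\langle\mathbf\Sigma_Wn,h\rangle_{\mathbf M}=\langle n,h\rangle$. So the columns of $\mathbf\Sigma_W\mathbf N$ span the orthogonal complement of $W'$ in $W$, and their Gram matrix is $\mathbf N^\top\mathbf\Sigma_W\mathbf N$.

Gram–Schmidt on this small matrix gives $\mathbf C$ such that $\mathbf X=\mathbf\Sigma_W\mathbf N\mathbf C$ is an orthonormal basis of that complement. We set
$$\mathbf\Sigma_{W'}=\mathbf\Sigma_W-\mathbf X\mathbf X^\top,\qquad\mathbf F\gets[\mathbf F\ \ \mathbf X],\qquad h\gets h-\mathbf X\mathbf C^\top\mathbf N^\top h\ \text{ for each pool vector }h.\tag{8}$$

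The updates change $\mathbf M$ by $\mathbf N\mathbf D\mathbf N^\top$ for a diagonal $\mathbf D$. The columns of $\mathbf F$ remain orthogonal to $W'$, and their Gram matrix becomes $\mathbf I+(\mathbf F^\top\mathbf N)\mathbf D(\mathbf F^\top\mathbf N)^\top$. We restore orthonormality by multiplying $\mathbf F$ on the right by the identity plus a matrix of rank at most $b$. This factor is found in $O(db^2)$ work, from a QR factorization of $\mathbf F^\top\mathbf N$ and a Cholesky factorization of order at most $b$.

All these steps, and the computation of inner products with the new normals, take $\widetilde O(\mathcal M)$ work per group. Afterwards $z=-\mathbf M^{-1}\sum_i\ell_i(0)a_i$ costs $\widetilde O(d^2)$.

At the end of a stage with $t$ updates, $\mathbf F$ has at most $t$ columns. We add $\mathbf F\mathbf F^\top$ to $\mathbf\Sigma_W$, add an independent $\mathcal N(0,\mathbf F\mathbf F^\top)$ vector to each pool vector, and empty $\mathbf F$. These are products with inner dimension at most $t$. ∎

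We apply Lemma 5 only when a block ends. Inside a block we keep less information.

Call a term *old* if it was present when the block began, and *new* otherwise. Let $Q_o$ be the current $Q$ without the new terms, and let $\mathbf M_o$ and $z_o$ be its matrix and minimizer. Let $U\supseteq W$ be the common kernel of the normals of old terms that were added or halved in this stage. Let $\gamma_U$ be the standard Gaussian on $U$ for $\mathbf M_o$, with covariance $\mathbf\Sigma_U$.

We maintain $z_o$, and an $\mathbf M_o$-orthonormal basis $\mathbf F_o$ of the complement of $U$, so that
$$\mathbf M_o^{-1}=\mathbf\Sigma_U+\mathbf F_o\mathbf F_o^\top.$$
The matrix $\mathbf F_o$ has fewer than $b^2$ columns.

When an old term is halved by an operation that does not end the block, we apply the proof of Lemma 5 to its single normal, with $(\mathbf M_o,U)$ in place of $(\mathbf M,W)$. We update $\mathbf F_o$ at once, but only record the rank-one changes to the covariance and the pool in (8). The required vector $\mathbf\Sigma_Un_i$ is a stored vector plus fewer than $b$ corrections. The point $z_o$ then moves by a known multiple of $\mathbf M_o^{-1}n_i=\mathbf F_o\mathbf F_o^\top n_i$. We also maintain the inner products of $\mathbf F_o$ with the new normals.

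This costs $\widetilde O(db^2)$ per update. The recorded changes represent the projection of the pool onto $U$. That projection, or its transpose, can be applied to a vector in $\widetilde O(db)$ work.

### 5.2 Sketching the center

Fix a call to $\mathsf{Probe}$ or $\mathsf{Sample}$. Let $\mathbf G$ have as columns the current gradients of the new terms, of which there are fewer than $b$. Let $r_o$ be the vector of their values at $z_o$. Then
$$Q(z_o+x)=Q_o(z_o)+\|x\|_{\mathbf M_o}^2+\|r_o+\mathbf G^\top x\|^2.\tag{9}$$

The call takes $k=\Theta(b^2\Lambda)$ pool vectors that have not been used in this block. Let $\mathbf Z\in\mathbb R^{d\times k}$ consist of their projections onto $U$. Its columns are independent samples from $\gamma_U$. We do not form $\mathbf Z$, but we can multiply by $\mathbf Z$ or $\mathbf Z^\top$ in $\widetilde O(db^2)$ work. Define
$$\widehat{\mathbf\Sigma}=\mathbf F_o\mathbf F_o^\top+\tfrac1k\mathbf Z\mathbf Z^\top,\qquad\lambda=(\mathbf I+\mathbf G^\top\widehat{\mathbf\Sigma}\mathbf G)^{-1}r_o,\qquad\alpha=-\tfrac1k\mathbf Z^\top\mathbf G\lambda,$$
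$$\tilde z=z_o-\mathbf F_o\mathbf F_o^\top\mathbf G\lambda+\mathbf Z\alpha.\tag{10}$$

For the analysis, use coordinates in which $\mathbf M_o=\mathbf I$. Decompose the space orthogonally as $T\oplus E\oplus W$, where $T$ is the range of $\mathbf F_o$ and $U=E\oplus W$. The columns of $\mathbf G$ lie in $T\oplus E$, and so does $z-z_o$. The matrix $\mathbf M=\mathbf I+\mathbf G\mathbf G^\top$ acts as the identity on $W$.

The components $\mathbf Z_E$ and $\mathbf Z_W$ of $\mathbf Z$ are independent standard Gaussian matrices. The map $\mathbf G^\top$ is injective on $E$, so $\dim E<b$. The matrix $\mathbf G^\top\mathbf Z$ depends only on $\mathbf Z_E$. Hence so do $\lambda$, $\alpha$, and the point
$$\hat z=\tilde z-\mathbf Z_W\alpha\ \in\ z_o+(T\oplus E).$$

**Lemma 6.** *If the constant in $k$ is large enough, each of the following holds with high probability.*
1. *For any $n$ fixed before the call, $|\langle n,\tilde z-z\rangle|\le\frac c2\|n\|_*$.*
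2. *If the state is settled, then $\|\hat z-z\|_{\mathbf M}\le\frac c2$ and $p\|\alpha\|^2\le\frac12s^2$.*

*Proof.* Let $w$ and $\hat w$ be the $E$-components of $z-z_o$ and $\hat z-z_o$.

We first bound $w$. Apply Lemma 3 from the start of the block, with center $z_0$. The gradient of $Q_o$ at $z_0$ is a combination of halved old normals, so $z_o-z_0\in T$. Hence $w$ is the $U$-component of $z-z_0$. The matrix $\mathbf M_o-\mathbf M_{\rm rest}$ annihilates $U$, so $T$ and $U$ are also $\mathbf M_{\rm rest}$-orthogonal, and $\|w\|\le\|z-z_0\|_{\mathbf M_{\rm rest}}$. Therefore
$$\|w\|\le b\ \text{ always},\qquad\|w\|\le\sqrt{2b}\ \text{ in a settled state}.\tag{11}$$

Let $\mathbf S=\frac1k\mathbf Z_E\mathbf Z_E^\top$, an operator on $E$. By Fact 1, with high probability
$$\|\mathbf S-\mathbf I\|\le\theta,\qquad\text{where }\theta=O\big(\sqrt{(b+\Lambda)/k}\big)\le\tfrac14.$$
Then $\|\mathbf S^{-1}-\mathbf I\|\le\frac43\theta$.

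By the Woodbury identity, $\hat z-z_o$ minimizes (9) over $T\oplus E$ after the term $\|x_E\|^2$ is replaced by $x_E^\top\mathbf S^{-1}x_E$. Its optimality condition is
$$\mathbf M(\hat z-z)=-(\mathbf S^{-1}-\mathbf I)\hat w.\tag{12}$$
Since $\mathbf M\succeq\mathbf I$, this gives $\|\hat w-w\|\le\|\hat z-z\|_{\mathbf M}\le\frac43\theta\|\hat w\|$. It follows that $\|\hat w\|\le\frac32\|w\|$. Also $\hat w=\mathbf Z_E\alpha$, with $\alpha$ in the range of $\mathbf Z_E^\top$, so $k\|\alpha\|^2=\hat w^\top\mathbf S^{-1}\hat w$. We conclude that
$$\|\hat z-z\|_{\mathbf M}\le2\theta\|w\|,\qquad\|\alpha\|^2\le3\|w\|^2/k.\tag{13}$$
Item 2 follows from (11), (13) and $s^2=\Theta(1/b)$.

For Item 1, let $h$ be the $E$-component of $\mathbf M^{-1}n$, so that $\|h\|\le\|n\|_*$. By (12), $\langle n,\hat z-z\rangle=-\langle h,(\mathbf S^{-1}-\mathbf I)\hat w\rangle$. We expand
$$(\mathbf S^{-1}-\mathbf I)\hat w=(\mathbf I-\mathbf S)w+\mathbf S^{-1}(\mathbf I-\mathbf S)^2w+(\mathbf S^{-1}-\mathbf I)(\hat w-w).$$
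The last two terms have total norm at most $4\theta^2\|w\|$. The vectors $h$ and $w$ do not depend on $\mathbf Z$. So Fact 1, applied to their span, gives $|\langle h,(\mathbf I-\mathbf S)w\rangle|=O(\sqrt{\Lambda/k})\|h\|\|w\|$.

Finally, given $\mathbf Z_E$, the variable $\langle n,\mathbf Z_W\alpha\rangle$ is a centered Gaussian with standard deviation at most $\|\alpha\|\|n\|_*$. Combining these bounds with (11) and (13),
$$|\langle n,\tilde z-z\rangle|=O\Big(b\sqrt{\Lambda/k}+\frac{b(b+\Lambda)}k\Big)\|n\|_*\le\frac c2\|n\|_*.\qquad∎$$

### 5.3 Implementing the primitives

Let $\mathbf Z^\circ$ consist of the first $k_0=\Theta(b+\Lambda)$ columns of $\mathbf Z$, where $b+p\le k_0\le k$. Put
$$\mathbf\Sigma^\circ=\mathbf F_o\mathbf F_o^\top+\tfrac1{k_0}\mathbf Z^\circ\mathbf Z^{\circ\top},\qquad\mathbf K=\mathbf I+\mathbf G^\top\mathbf\Sigma^\circ\mathbf G.$$
Since $\mathbf G^\top\mathbf F_o$ is maintained, we can form $\mathbf Z^\circ$, $\mathbf G^\top\mathbf Z^\circ$ and $\mathbf K^{-1}$ in $\widetilde O(db^2)$ work.

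Fix $n$. By Fact 1, with high probability, the quadratic forms of $\mathbf\Sigma^\circ$ and $\widehat{\mathbf\Sigma}$ are within a factor $1\pm0.1$ of that of $\mathbf M_o^{-1}$ on the span of $n$ and the columns of $\mathbf G$.

**Computing $\lambda$.** We run Richardson iteration on the system defining $\lambda$, with preconditioner $\mathbf K$. Each iteration costs $\widetilde O(db^2)$ and at least halves the error in the $\mathbf K$-norm.

By Lemma 2, the norms of $\mathbf G$, $\mathbf M$, $z_o$ and $r_o$ are at most $\mathrm{poly}(d\kappa)$. With high probability, so is the norm of $\mathbf Z$. Hence after $O(\Lambda)$ iterations, the bounds of Lemma 6 hold for the approximate solution, with their right-hand sides doubled. We use this solution as $\lambda$ from now on. It still depends on $\mathbf Z$ only through $\mathbf G^\top\mathbf Z$, and $\alpha$ still lies in the range of $\mathbf Z^\top\mathbf G$.

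**Probe.** We return $\tilde z$ from (10). For the seminorm, we draw $p$ independent vectors of the form
$$\zeta=\zeta^\circ-\mathbf\Sigma^\circ\mathbf G\mathbf K^{-1}(\mathbf G^\top\zeta^\circ+\chi_3),\qquad\zeta^\circ=\mathbf F_o\chi_1+k_0^{-1/2}\mathbf Z^\circ\chi_2,$$
where $\chi_1,\chi_2,\chi_3$ are fresh standard Gaussian vectors. We set $\nu(n)^2=\frac2p\sum_{i\le p}\langle n,\zeta_i\rangle^2$.

Given $\mathbf Z$, each $\zeta_i$ has covariance $\mathbf\Sigma^\circ-\mathbf\Sigma^\circ\mathbf G\mathbf K^{-1}\mathbf G^\top\mathbf\Sigma^\circ$. Thus
$$\mathbb E\langle n,\zeta_i\rangle^2=\min_\mu\big\{\|n-\mathbf G\mu\|_{\mathbf\Sigma^\circ}^2+\|\mu\|^2\big\}.$$
The same minimum with $\mathbf M_o^{-1}$ in place of $\mathbf\Sigma^\circ$ equals $\|n\|_*^2$. So the variance is $(1\pm0.1)\|n\|_*^2$, and Fact 1 with $m=1$ gives the second half of (3). Computing $\tilde z$ and the $\zeta_i$ in expanded form supplies the values at all stored normals.

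**Sample.** Choose $\mathbf B\in\mathbb R^{k\times p}$ with orthonormal columns, supported on the first $k_0$ rows, such that $\mathbf G^\top\mathbf Z\mathbf B=0$. This needs only the explicit matrix $\mathbf G^\top\mathbf Z^\circ$. It implies $\mathbf Z_E\mathbf B=0$ and $\mathbf B^\top\alpha=0$.

We declare failure if $p\|\alpha\|^2>s^2$. This event depends only on $\mathbf Z_E$, and with high probability it does not occur. Otherwise let
$$\mathbf A=\alpha\mathbf 1^\top+\mathbf B\big(s^2\mathbf I-\|\alpha\|^2\mathbf 1\mathbf 1^\top\big)^{1/2},\qquad u_i=z_o-\mathbf F_o\mathbf F_o^\top\mathbf G\lambda+\mathbf Z\mathbf Ae_i.$$
Then $\mathbf A^\top\mathbf A=s^2\mathbf I$ and $u_i=\hat z+\mathbf Z_W\mathbf Ae_i$. Both $\hat z$ and $\mathbf A$ are functions of $\mathbf Z_E$, which is independent of $\mathbf Z_W$. So the $u_i$ have exactly the conditional law required by Definition 2.

**Center.** We end the block, which provides $\mathbf\Sigma_W$ and $z$. The vector $\hat z-z$ is $\mathbf M$-orthogonal to $W$, while $u_1-\hat z\in W$. Therefore $\hat z=u_1-\mathbf\Sigma_W\mathbf M(u_1-z)$, which costs $\widetilde O(d^2)$.

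### 5.4 Recycling the pool

**Lemma 7.** *The distribution of the pool can be maintained by discarding $p+1$ vectors per call, with $\widetilde O(db^2)$ additional work per call.*

*Proof.* Consider the $k$ pool vectors used by one call, and let $W$ be the subspace at that time. Their $W$-components form $\mathbf Z_W$, which is independent of their other components.

The output of the call depends on $\mathbf Z_W$ only through products $\mathbf Z_Wa$ with at most $p+1$ coefficient vectors $a\in\mathbb R^k$. For $\mathsf{Probe}$, there is one for $\tilde z$ and one for each $\zeta_i$. For $\mathsf{Sample}$, they are the columns of $\mathbf A$. The algorithm knows these vectors, and they do not depend on $\mathbf Z_W$.

Add the other components, the call's fresh random variables, and the products $\mathbf Z_Wa$ to the history. Conditionally on all this, $\mathbf Z_W$ is still standard Gaussian on the orthogonal complement of the coefficient vectors. The rest of the block uses other pool vectors, so this remains true at the end of the block, jointly over all its calls.

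At that point, apply at most $p+1$ Householder reflections on the right of the $k$ vectors, moving the span of the coefficient vectors into the first $p+1$ coordinates. Discard the first $p+1$ columns. This costs $\widetilde O(pdk)=\widetilde O(db^2)$.

Lemma 5 then projects the remaining columns onto the block's final subspace $W'$. This subspace is contained in $W$ and is determined by the history. So the projected columns, together with the projections of the unused pool vectors, are conditionally independent samples from $\gamma_{W'}$. If a new stage begins, the independent vectors added in Lemma 5 restore the covariance to $\mathbf M^{-1}$. ∎

*Proof of Proposition 2.* A block needs at most $bk=\widetilde O(d)$ pool vectors, and $\widetilde O(d)$ are discarded over the whole run. So an initial pool of size $\widetilde O(d)$ suffices.

There are $\widetilde O(d)$ calls and updates. Each costs $\widetilde O(db^2)$ inside its block, for a total of $\widetilde O(d^{8/3})$. By Lemma 5, ending all blocks and stages costs $\widetilde O((d^{2/3}+d/b)\mathcal M)$. The calls to $\mathsf{Center}$ cost $\widetilde O(d^{2/3}\cdot d^2)$. Since $\mathcal M\ge d^2$, the total is $\widetilde O(d^{2/3}\mathcal M)$. ∎

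## 6 Subcubic convex optimization

### 6.1 Proof of Theorem 2

Without function values, we cannot tell which candidate is good. We use line searches to select one, as in [SZ23, MOSZ25].

**Lemma 8.** *Given $m=\widetilde O(d)$ points of norm at most $B$, we can find a point in their convex hull whose value exceeds their smallest value by at most $\epsilon$. This takes $\widetilde O(d)$ queries and $\widetilde O(d^2)$ work.*

*Proof.* Given two points $y,y'$, bisect the segment between them. At a midpoint $x$, replace the endpoint on the side of $y$ if $\langle g(x),y'-y\rangle\le0$, and replace the other endpoint otherwise. By (1), the two endpoints always have values at most $f(y)+\delta$ and $f(y')+\delta$ respectively.

After $O(\Lambda)$ steps, the endpoints are within distance $\frac\epsilon{2m}$. Either one then has value at most $\min\{f(y),f(y')\}+\delta+\frac\epsilon{2m}$. Merging the $m$ points one at a time loses at most $m\delta+\frac\epsilon2\le\epsilon$. ∎

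*Proof of Theorem 2.* Start with $x_0=0$ and the value $\Delta=2^i\epsilon$ that lies in $[1,2)$. Then $f(x_0)\le f(x^\star)+8\Delta$.

Run $\mathsf{Phase}(x_0,\Delta)$. Stop it early if it exceeds the bounds of Propositions 1 and 2, declares failure, or reaches an undefined instruction. With high probability, none of these happens before a good candidate of norm at most $B$ has been recorded.

Discard the candidates of norm above $B$, and apply Lemma 8 to the rest. The result has norm at most $B$ and value at most $f(x^\star)+4\Delta$. It is therefore a valid starting point for a phase with parameter $\Delta/2$.

After $O(\Lambda)$ phases, the last with $\Delta=\epsilon$, we have a point of value at most $f(x^\star)+4\epsilon$. Replacing $\epsilon$ by $\epsilon/4$ proves the theorem. Theorem 1 follows because $\frac23+2.0003<2.667$. ∎

### 6.2 Applications

**Corollary 1.** *Let $K$ be a closed convex set with $\mathbb B_0(r)\subseteq K\subseteq\mathbb B_0(R)$, given by a separation oracle. Let $q$ be a unit vector and $\epsilon\in(0,\frac12]$. With high probability we can find $x\in K$ with $\langle q,x\rangle\le\min_K\langle q,\cdot\rangle+\epsilon R$, using $\widetilde O(d)$ oracle calls and $\widetilde O(d^{2.667})$ work. Here $\widetilde O$ hides powers of $\log\frac{dR}{r\epsilon}$.*

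*Proof.* Let $\|\cdot\|_K$ be the gauge of $K$, and set $f(x)=\langle q,x\rangle+R\max\{0,\|x\|_K-1\}$. This function is convex and $(1+R/r)$-Lipschitz. At $y\in K$, the vector $q$ is a subgradient.

At $y\notin K$, bisection finds $t\ge1$ with $y/t\notin K$ and $t\ge\|y\|_K-\delta/R$. Scale the separating normal $n$ at $y/t$ so that $\langle n,y\rangle=t$. Then $\langle n,\cdot\rangle\le\|\cdot\|_K$, and so $q+Rn$ satisfies (1).

Apply Theorem 2 with accuracy $\epsilon R/2$. If its output $x$ lies in $K$, return it. Otherwise find $t\in[\|x\|_K,\|x\|_K+\epsilon/2]$ by bisection and return $x/t\in K$. This point satisfies $\langle q,x/t\rangle\le\langle q,x\rangle+R(t-1)\le f(x)+\epsilon R/2$. ∎

**Corollary 2.** *An integer-valued submodular function on $n$ elements, bounded in absolute value by $M$, can be minimized with high probability using $\widetilde O(n^2)$ evaluations and $\widetilde O(n^{2.667})$ additional work. Here $\widetilde O$ hides powers of $\log(nM)$.*

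The weakly polynomial algorithm of [LSW15] uses $\widetilde O(n^2)$ evaluations and $\widetilde O(n^3)$ additional work.

*Proof.* The Lovász extension [Lov83] is convex and $L$-Lipschitz on $\mathbb R^n$ with $L=2M\sqrt n$. A subgradient costs one sort and $O(n)$ evaluations. Add $L$ times the distance to $[0,1]^n$, and apply Theorem 2 with $R=\sqrt n$ and $\epsilon=\frac12$.

Projecting the output onto the cube does not increase this objective. On the cube, the Lovász extension is an average of the values of the threshold sets. So the best threshold set is within $\frac12$ of optimal, and by integrality it is optimal. ∎
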